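# Secure Identification with Limited Randomness: First-Order Optimal Codes for Poisson and Related Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molecular transmitters have little local randomness, yet both the doubly exponential growth of identification codes and the usual way of keeping them secret depend on it. We study identification over the discrete-time Poisson wiretap channel, under peak and average power constraints, when the encoder has $k$ random bits for $n$ channel uses. Fix positive error probabilities with $\lambda_1+\lambda_2<1$, and put $\theta=\lambda_2/(1-\lambda_1)$ and $\tau=\lceil\theta2^k\rceil$. Let $k$ be a constant with $\theta2^k\notin\mathbb Z$, or let it tend to infinity at a rate below the Shannon capacity.

Without secrecy, the optimal message length $\log N$ is asymptotic to $\frac\tau2 n\log n$. Now require strong secrecy against an eavesdropper whose dark current exceeds that of the legitimate receiver. If the receiver has no dark current, the optimal length is asymptotic to $\frac\tau4 n\log(n(k+1))$. In particular, secure deterministic identification is then possible without a key or feedback, with capacity $1/4$ on the scale $n\log n$. If the receiver has a positive dark current, the optimal length is asymptotic to $\frac\tau2 n\log k$ for $k\to\infty$, and bounded $k$ does not protect even two messages.

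For $k=o(n)$, the three growth laws are cases of one formula, $\tau n\log\Gamma_n$, where $\Gamma_n$ is a single-letter packing number. We prove it for a class of memoryless wiretap channels that contains all those with finite outputs. It requires $\Gamma_n\to\infty$ and, if $k\to\infty$, a mutual information advantage for the legitimate receiver.

## I. Introduction

In molecular communication (MC), a transmitter controls the intensity at which molecules are released and a receiver counts arrivals. The discrete-time Poisson channel (DTPC) is the standard memoryless model of such a link. Many MC receivers only have to react to one particular event, so their task is identification in the sense of Ahlswede and Dueck [2].

Labidi, Gholamian, Zhao, Deppe and Boche [1] studied randomized identification (RI) over the DTPC and over the discrete-time Poisson wiretap channel (DTPWC). They found that the number $N$ of messages satisfies $\log\log N\approx nC$, where $C$ is the Shannon capacity. Secrecy does not lower this rate when the secrecy capacity is positive. This dichotomy goes back to Ahlswede and Zhang [3] and also holds for Gaussian channels [4]. The codes consume about $nC$ random bits per block, and [1] raises the question of whether a molecular transmitter can supply such randomness.

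Deterministic identification (DI) uses no random bits, and $\log N$ is then of order $n\log n$ [5]. Colomer, Deppe, Boche and Winter bounded the constant in terms of a Minkowski dimension [6], and showed that it is $1/2$ for Gaussian [7] and Poisson channels [8]. These codes give no secrecy. The survey [9] points out that the mechanism of wiretap coding does not carry over directly to deterministic encoders. In [10], the missing randomness is drawn from private feedback.

Little seems to be known between these extremes. Limited encoder randomness is understood for secure transmission [11]. For identification with $k$ random bits, the counting argument of Han and Verdú [12] gives $\log N\le 2^kn\log|\mathcal X|$, which says nothing for a continuum of inputs.

In this work, we determine $\log N$ itself up to a factor $1+o(1)$, with and without secrecy, at fixed error probabilities. For the DTPWC we cover every budget $k\to\infty$ whose rate converges to a value below $C$, and constant budgets apart from a boundary case. At this resolution secrecy has a price that the doubly exponential scale does not show. For a receiver with positive dark current and a noisier eavesdropper, it replaces a factor $\log n$ by $\log k$.

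The reason is geometric. With $k$ random bits, the sender can hide from the eavesdropper a displacement of Hellinger length of order $\sqrt{k+1}$, and no more. The legitimate receiver only tests a hypothesis and can resolve displacements of constant length. Each of the $2^k$ codewords of a message can therefore carry a tag, chosen from a packing of a ball of the eavesdropper by balls of the receiver. The same random bits select the tag and hide it.

Several tools come from earlier work. Tag functions are due to Ahlswede and Dueck [2], and the soft-covering estimate is Hayashi's [16]. Our tag code uses one linear test per scale, an idea taken from galaxy codes and their refinements [13], [7], [8]. The Poisson result of [8] loses $O(n\log\log n)$ bits, which can exceed the whole tag when $k$ is small. We therefore give a different construction, which uses padded random partitions as in [14] and a pigeonhole step in the style of Behrend [15].

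*Outline:* Section II contains the models and the main results. Section III shows how few random bits give strong secrecy. Section IV proves the general formula, and Section V the result for the DTPWC. Section VI concludes.

**Table I. Summary of Notations**

| Symbol | Description |
|---|---|
| $W_x,\ V_x$ | Output distributions of the receiver (Bob) and the eavesdropper (Eve) |
| $\mathbf x,\ W_{\mathbf x},\ V_{\mathbf x}$ | Input word and its product output distributions |
| $k,\ L=2^k$ | Number of random bits and number of seeds |
| $\mathrm{TV},\ D$ | Total variation distance and Kullback–Leibler divergence |
| $D_2(P\Vert G)$ | $\log\sum P^2/G$; additive for products and at least $D(P\Vert G)$ |
| $f\asymp g$ | $f/g$ lies between two positive constants |
| $\log,\ \ln,\ h$ | Binary logarithm, natural logarithm, binary entropy |

## II. System Models and Main Results

### A. The DTPWC

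As in [1], $W_x$ and $V_x$ are Poisson distributions with means $x+\lambda_B$ and $x+\lambda_E$, where $\lambda_B,\lambda_E\ge0$ are the dark currents. For given $P_{\max},P_{\rm avg}>0$, every input word must satisfy

$$0\le x_t\le P_{\max},\qquad \frac1n\sum_{t=1}^n x_t\le P_{\rm avg}.\tag{1}$$

Let $C$ be the Shannon capacity of $W$ under (1). The next two definitions apply to any memoryless wiretap channel.

**Definition 1.** An $(n,N,k,\lambda_1,\lambda_2)$ code consists of input words $\mathbf x_i(s)$ and sets $\mathcal D_i\subset\mathcal Y^n$, for messages $i=1,\dots,N$ and seeds $s\in\{0,1\}^k$. With $Q_iW=2^{-k}\sum_sW_{\mathbf x_i(s)}$, we require

$$Q_iW(\mathcal D_i)\ge1-\lambda_1,\qquad Q_jW(\mathcal D_i)\le\lambda_2\quad(j\ne i).$$

A DI code is a code with $k=0$. With $Q_iV$ defined in the same way, the leakage is measured by

$$\delta=\max_{i,j}\mathrm{TV}(Q_iV,Q_jV),\qquad \Delta=\inf_G\max_iD(Q_iV\Vert G).$$

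For every distribution of the message $M$, Eve's output satisfies $I(M;Z^n)\le\Delta$. If $\Delta\to0$, then $\delta\to0$ by Pinsker's inequality. If only $I(M;Z^n)\to0$ for uniform $M$, then Markov's and Pinsker's inequalities give $\delta\to0$ after a vanishing fraction of the messages is deleted.

We prove achievability with $\Delta\to0$ and converses with $\delta\to0$. The results therefore hold for strong, semantic and total variation secrecy alike.

Throughout, $\lambda_1,\lambda_2>0$ are fixed with $\lambda_1+\lambda_2<1$, and

$$\theta=\frac{\lambda_2}{1-\lambda_1}\in(0,1),\qquad \tau=\lceil\theta2^k\rceil .$$

**Definition 2.**

1. A budget $k=k_n$ is *admissible* if $k_n\to\infty$, or if $k$ is constant and $\theta2^k\notin\mathbb Z$. In particular, $k=0$ is admissible.
2. We write $\log N_S\simeq f_n$ if two statements hold. There are $(n,N,k_n,\lambda_1,\lambda_2)$ codes with $\Delta\to0$ and $\log N\ge(1-o(1))f_n$. Every sequence of $(n,N,k_n,\lambda_1,\lambda_2)$ codes with $\delta\to0$ has $\log N\le(1+o(1))f_n$.
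3. We write $\log N_{ID}\simeq f_n$ for the same statements without the leakage conditions. This is the case in which $V_x$ does not depend on $x$.

**Theorem 3.** *Consider the DTPWC under (1). In (a)–(c), let $k$ be admissible with $k/n\to\kappa\in[0,C)$.*

*(a) Without secrecy,*
$$\log N_{ID}\simeq\frac\tau2\,n\log n .$$

*(b) If $0=\lambda_B<\lambda_E$, then*
$$\log N_S\simeq\frac\tau4\,n\log\big(n(k+1)\big).$$

*(c) If $0<\lambda_B<\lambda_E$ and $k\to\infty$, then*
$$\log N_S\simeq\frac\tau2\,n\log k .$$

*(d) If $0<\lambda_B<\lambda_E$ and $k$ is bounded, or if $\lambda_E\le\lambda_B$ and $k$ is arbitrary, then $\delta\to0$ forces $N=1$ for all large $n$.*

In case (c), the optimal code size satisfies

$$\log\log N=k+\log n+\log\log k+\log(\theta/2)+o(1).$$

Letting $\kappa\uparrow C$ recovers the secure RI rate of [1]. Secrecy multiplies the message length by $\log k/\log n$. It halves the length for $k\approx\sqrt n$, and it is free exactly when $k=n^{1-o(1)}$. By (c) and (d), unbounded randomness is necessary in this case, and arbitrarily slow growth suffices.

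### B. Regular Wiretap Channels

Now let $\mathcal X$ be any set, without a cost constraint. The $W_x$ and $V_x$ are probability mass functions or densities. For densities, sums over outputs are read as integrals. Define the Hellinger distances

$$d_B(x,x')=\big\|\sqrt{W_x}-\sqrt{W_{x'}}\big\|_2,\qquad d_E(x,x')=\big\|\sqrt{V_x}-\sqrt{V_{x'}}\big\|_2 .$$

Extend each to words by $d(\mathbf x,\mathbf x')^2=\sum_td(x_t,x_t')^2$. The Bhattacharyya coefficient of two product distributions is $\prod_t(1-d(x_t,x'_t)^2/2)$. The standard bounds between this coefficient and total variation give

$$\mathrm{TV}(W_{\mathbf x},W_{\mathbf x'})\le d_B(\mathbf x,\mathbf x'),\qquad \sum\min(V_{\mathbf x},V_{\mathbf x'})\le e^{-d_E(\mathbf x,\mathbf x')^2/2}.\tag{2}$$

**Definition 4.** The channel $(W,V)$ is *regular* if the following hold for some constant $c_0$.

- **(R1)** Each output has a quantizer with finitely many values that reduces $d_B$, respectively $d_E$, by at most the factor $c_0$ for every pair of letters.
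- **(R2)** For every $x$ and $r>0$, there is a distribution $G$ with $D_2(V_{x'}\Vert G)\le c_0r^2$ whenever $d_E(x,x')\le r$.

For $r,\epsilon>0$, let $\Gamma(r,\epsilon)$ be the largest size of a set $F\subset\mathcal X$ such that

$$d_E(x,x')\le r\quad\text{and}\quad d_B(x,x')\ge\epsilon\qquad\text{for all distinct }x,x'\in F .$$

Every channel with finite output alphabets is regular. Condition (R1) is trivial. For (R2), put $g=V_x+r^2$ and $G=g/(1+|\mathcal Z|r^2)$. Pointwise, $(\sqrt{V_{x'}}+\sqrt{V_x})^2\le(2\sqrt{V_x}+r)^2\le5g$. Hence

$$\sum\frac{V_{x'}^2}{g}\le1+\sum\frac{(V_{x'}-g)^2}{g}\le1+\sum\frac{2(V_{x'}-V_x)^2+2r^4}{g}\le1+(10+2|\mathcal Z|)r^2,$$

which gives (R2).

For growing budgets we also need an advantage for Bob.

- **(A)** Some finitely supported input distribution $P_X$ has $I(X;Y)>I(X;Z)$.

**Theorem 5.** *Let $(W,V)$ be regular and let $k=o(n)$ be admissible. Suppose that*

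$$\Gamma_n:=\Gamma\Big(\sqrt{\tfrac{k+1}{n}},\ \tfrac1{\sqrt n}\Big)\longrightarrow\infty .$$

*If $k\to\infty$, suppose also that (A) holds. Then*

$$\log N_S\simeq\lceil\theta2^k\rceil\; n\log\Gamma_n .$$

Let $\dot C_{SDI}$ be the supremum of $\liminf\frac{\log N}{n\log n}$ over sequences of DI codes whose error probabilities and leakage tend to zero.

**Corollary 6.** *For every regular wiretap channel,*

$$\dot C_{SDI}=\frac12\liminf_{\epsilon\to0}\frac{\log\Gamma(\epsilon,\epsilon)}{\log(1/\epsilon)} .$$

*For the DTPWC under (1), $\dot C_{SDI}=1/4$ if $0=\lambda_B<\lambda_E$, and $\dot C_{SDI}=0$ otherwise.*

The limit in Corollary 6 is a dimension of Bob's channel conditional on Eve's. Without an eavesdropper it is the lower Minkowski dimension of [6]. If $d_B\asymp d_E$ and $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, then $\limsup 2\log\Gamma_n/\log k$ is the Assouad spectrum [17] of $(\mathcal X,d_B)$ at $1-\gamma$.

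Theorem 5 also covers the peak-limited Gaussian wiretap channel with a noisier eavesdropper. There $d_B\asymp d_E\asymp|x-x'|$, a threshold quantizer gives (R1), and $G=V_x$ gives (R2). Thus $\log N_S\simeq\frac\tau2n\log k$ for $k\to\infty$ with $k=o(n)$.

## III. Strong Secrecy

This section turns DI codes, used as sets of tags, into secure identification codes. No random bits are reserved for confusing Eve, since each reserved bit would halve the message length. Bob decodes the whole seed, and Eve's remaining uncertainty about it hides the tag.

We split the seed as $s=(w,v)$, where $v$ has $k'$ bits. For Theorem 5 we will take $k'=k$, so that $w$ is absent. The part $w$ is needed only in Section V-B.

**Proposition 7.** *Let $W$ satisfy (R1) and have infinitely many distinct distributions $W_x$. Let $k$ be admissible, $k'\le k$, $k'=o(n)$ and $n'=n-\lceil\sqrt{n(k'+1)}\rceil$. For every $w\in\{0,1\}^{k-k'}$, let $\mathcal T_w$ be a DI code of length $n'$ and size $q\to\infty$. Assume the following, uniformly in $w$ and $\mathbf x\in\mathcal T_w$.*

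- *(C1) Both error probabilities of $\mathcal T_w$ are $o(1)$, and a common decoder recovers $w$ with error probability $o(1)$ under $W_{\mathbf x}$.*
- *(C2) $D_2(V_{\mathbf x}\Vert G_w)\le\beta_n$ for some distribution $G_w$.*

*Assume also one of the following.*

- *(i) $k'=k$ is constant and $\beta_n\to0$.*
- *(ii) $k'\to\infty$, $\beta_n=o(k')$, and (A) holds.*

*Then there are $(n,N,k,\lambda_1,\lambda_2)$ codes with $\Delta\to0$ and $\log N\ge(1-o(1))\,\tau\log q$.*

*Proof.* A message will be a map $T$ that assigns a tag $T(w,v)\in\mathcal T_w$ to each seed. There are $q^L$ such maps. For the seed $(w,v)$, the sender transmits three blocks:

1. a prefix $\mathbf c_v$ of length $m\le(n-n')/2$;
2. the tag $T(w,v)$;
3. a fixed letter $x_0$ in all remaining slots.

By (R1) there are infinitely many distinct quantized output distributions, so we can choose $x_0$ such that its quantized output is not constant. The third block depends on neither the seed nor the message. We omit it from the secrecy analysis.

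*Step 1: at least half of the maps are secret.* In case (i), put $m=\lfloor(n-n')/2\rfloor$ and take any transmission code $\{\mathbf c_v\}$ with vanishing error. Write $G$ for the single distribution $G_w$. By joint convexity of $D$, every map satisfies

$$D\Big(Q_TV\,\Big\Vert\,2^{-k}\sum_vV_{\mathbf c_v}\times G\Big)\le\beta_n\to0 .$$

In case (ii), take $P_X$ from (A) and fix $R_0$ with $I(X;Z)<R_0<I(X;Y)$. Let $P_Z$ be Eve's output distribution. The ratio $\iota=V_X(Z)/P_Z(Z)$ is bounded, and $\frac1\rho\log\mathbb E[\iota^\rho]\to I(X;Z)$ as $\rho\downarrow0$. Fix $\rho\in(0,\frac12]$ and $\gamma>0$ with $\mathbb E[\iota^\rho]\le2^{\rho(R_0-\gamma)}$. Put $m=\lceil k'/R_0\rceil$, which is $o(n-n')$.

Draw all prefixes from $P_X^m$ and every tag $T(w,v)$ uniformly from $\mathcal T_w$, independently. For fixed $w$, the words $\mathbf X_v=(\mathbf c_v,T(w,v))$ are i.i.d. Let $\bar V_w$ be the average of $V_{\mathbf x}$ over $\mathcal T_w$, and put

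$$\hat H_w=2^{-k'}\sum_vV_{\mathbf X_v},\qquad H_w=\mathbb E\hat H_w=P_Z^m\times\bar V_w .$$

Let $\mathbf X$ be one of these words and $\mathbf Z$ the corresponding output at Eve. Then

$$\begin{aligned}
\mathbb E\,D(\hat H_w\Vert H_w)&\overset{(a)}\le\mathbb E\log\Big(1+2^{-k'}\frac{V_{\mathbf X}(\mathbf Z)}{H_w(\mathbf Z)}\Big)\\
&\overset{(b)}\le\frac{\log e}{\rho}\,2^{-\rho k'}\,\mathbb E\Big[\Big(\frac{V_{\mathbf X}(\mathbf Z)}{H_w(\mathbf Z)}\Big)^{\rho}\Big]\\
&\overset{(c)}\le\frac{\log e}{\rho}\,2^{\rho(m(R_0-\gamma)+\beta_n-k')}.
\end{aligned}\tag{3}$$

Here (a) is Jensen's inequality applied to the other words, as in [16], and (b) uses $\ln(1+z)\le z^\rho/\rho$.

For (c), the expectation factors over the prefix and the tag. The prefix contributes $(\mathbb E[\iota^\rho])^m$. For a uniform tag $\mathbf T$, whose output has distribution $\bar V_w$, Hölder's inequality and $2\rho\le1$ give

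$$\mathbb E\Big[\Big(\frac{V_{\mathbf T}}{\bar V_w}\Big)^\rho\Big]\le\Big(\mathbb E\frac{V_{\mathbf T}}{G_w}\Big)^\rho\Big(\mathbb E\frac{G_w}{\bar V_w}\Big)^\rho\le2^{\rho\beta_n}.$$

The exponent in (3) is $-\rho(\gamma/R_0-o(1))k'$, so the bound tends to zero.

Since $R_0<I(X;Y)$, the expected average error of the prefix code also tends to zero. By Markov's inequality, we can fix prefixes for which both this error and the expectation over $T$ of $\operatorname{avg}_wD(\hat H_w\Vert H_w)$ are $o(1)$. A second application of Markov's inequality, together with convexity, shows that at least half of the maps satisfy

$$D\big(Q_TV\,\Vert\operatorname{avg}_wH_w\big)\le\epsilon_n$$

for a sequence $\epsilon_n\to0$. The reference distribution does not depend on $T$. In both cases, any code formed from these *secret* maps has $\Delta\to0$.

*Step 2: choice of the messages.* In case (i), put $\tau'=\tau$ and $\theta'=(\tau-1)/L$. In case (ii), fix $\theta'\in(0,\theta)$ and put $\tau'=\lceil\theta'L\rceil$. In both cases $\theta'$ is a constant and $(\tau'-1)/L\le\theta'<\theta$.

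At most $2^Lq^{L-\tau'}$ maps agree with a given map on $\tau'$ or more seeds. A greedy choice therefore gives secret maps $T_1,\dots,T_N$, any two of which agree on at most $\tau'-1$ seeds, with

$$\log N\ge\tau'\log q-L-1=(1-o(1))\,\tau'\log q .$$

*Step 3: decoding.* Fix $\pi\in(1-\lambda_1,1)$ with $\pi\theta'<\lambda_2$. The largest probability of a quantized output word of the third block tends to zero. Hence some event $\mathcal E$ of that block has probability $\pi+o(1)$. It is independent of the first two blocks.

Bob estimates the seed as $\hat s=(\hat w,\hat v)$. He accepts $i$ if $\mathcal E$ occurs and the test for $T_i(\hat s)$ in the code $\mathcal T_{\hat w}$ accepts.

For every message, $\hat s=s$ with probability $1-o(1)$. The transmitted message is thus accepted with probability $\pi-o(1)>1-\lambda_1$. Any other message is accepted with probability at most $\pi\theta'+o(1)<\lambda_2$. In case (ii), letting $\theta'\uparrow\theta$ sufficiently slowly completes the proof. ∎

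## IV. Proof of Theorem 5

### A. Two Lemmas

**Lemma 8.** *Under (R1), $\Gamma$ is finite, and there is a constant $c$ such that*

$$\Gamma(Ar,\epsilon/A)\le(cA)^c\,\Gamma(r,\epsilon)\qquad\text{for all }A\ge1\text{ and }r,\epsilon>0 .$$

*Proof.* By (R1), each of $d_B$ and $d_E$ is within a constant factor of a Euclidean distance in a fixed dimension. So, for a constant $c'$, any set of diameter at most $2A\sigma$ splits into at most $(c'A)^{c'}$ parts of diameter less than $\sigma$. As $d_B\le\sqrt2$, this shows that $\Gamma$ is finite.

Let $F$ attain $\Gamma(Ar,\epsilon/A)$. Split it into at most $(c'A)^{c'}$ parts of $d_E$-diameter at most $r$. In each part, a maximal subset that is $\epsilon$-separated in $d_B$ has at most $\Gamma(r,\epsilon)$ points, and the $\epsilon$-balls around them cover the part. Each ball contains at most $(c'A^2)^{c'}$ points of $F$. ∎

The next lemma supplies the tags. Its additive loss is only $O(n)$, so it remains useful however slowly $|F|$ grows.

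**Lemma 9.** *Let $W$ satisfy (R1). There is a constant $c_1$, and for each $\eta\in(0,1)$ a constant $K$, with the following property. Let $n\ge1$, and let $F\subset\mathcal X$ be a nonempty set whose letters have pairwise distance $d_B\ge K/\sqrt n$. Then $F^n$ contains a DI code with both error probabilities at most $\eta$ and with size $q$ satisfying*

$$\log q\ge(1-\eta)\,n\log|F|-c_1n .$$

*Proof.* After quantizing, which changes $K$ by the factor $c_0$, we may assume that the output takes $a<\infty$ values. Represent a letter $x$ by the vector $u$ with coordinates

$$u(y)=\sqrt{1+nW_x(y)}\in[1,\sqrt{n+1}].$$

All these vectors satisfy $\|u\|_2^2=n+a$. Distinct letters of $F$ satisfy $\|u-u'\|_\infty\ge K/\sqrt a-1$.

We use the levels $j=j_0,\dots,J$, where $J=j_0+\lceil\log(n+1)\rceil$ and $j_0$ is sufficiently large in terms of $a$ and $\eta$. Put $\ell_j=j^22^j$, and choose $K$ with $K/\sqrt a-1>\ell_{j_0}$.

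*Step 1: labels.* For each level $j$, partition $\mathbb R^a$ by a uniformly shifted grid of cubes of side $\ell_j$. A given point lies within sup-distance $2^j$ of the boundary of its cube with probability at most $2a/j^2$. Since $\sum_{j\ge j_0}2a/j^2\le\frac12$, some choice of shifts leaves a set $F'\subset F$, with $|F'|\ge|F|/2$, whose points avoid this event at every level.

In each level-$j$ cube that meets $F'$, select one point of $F'$. Call it the level-$j$ label $o_j(u)$ of every $u\in F'$ in that cube. The labels have three properties.

- Letters with equal level-$j$ labels are within sup-distance $\ell_j$ of each other and of their label.
- Letters with different level-$j$ labels have sup-distance greater than $2^j$.
- The level-$j_0$ label determines the letter, and all letters have the same level-$J$ label.

*Step 2: the code.* At each level $j$, a word $\mathbf u\in F'^n$ has the label word $(o_j(u_t))_{t\le n}$. Color the level-$j$ label words greedily so that distinct label words of the same color differ in more than $n/j^2$ positions. This takes at most $2^{nh(1/j^2)}|F|^{n/j^2}$ colors. Define also

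$$\Phi_j(\mathbf u)=\frac1n\sum_{t,y}u_t(y)^2\ln\frac{u_t(y)}{o_j(u_t)(y)} .$$

We have $|\Phi_j|\le(n+a)\ln(n+1)$.

Classify the words of $F'^n$ by their colors and by the integers $\lfloor\Phi_j\rfloor$ at all levels. The code is a largest class. Its size satisfies

$$\log q\ge n\log\frac{|F|}2-n\sum_{j\ge j_0}\Big(h(j^{-2})+\frac{\log|F|}{j^2}\Big)-O\big(\log^2(n+1)\big),$$

where the implied constant depends only on $a$. The series $\sum_jh(j^{-2})$ converges and $\sum_{j\ge j_0}j^{-2}\le\eta$. This gives the claimed size.

*Step 3: the tests.* For a codeword $\mathbf u$, put

$$f_{j,t}(y)=\ln\frac{u_t(y)}{o_j(u_t)(y)},\qquad S_j=\sum_tf_{j,t}(Y_t).$$

The test for $\mathbf u$ accepts if $S_j\ge\mathbb E_{\mathbf u}S_j-3^j$ at every level.

Let $\mathbf u'\in F'^n$ have the same level-$j$ label word as $\mathbf u$. Fix $t$ and $y$, and let $\mu\ge1$ be the smaller of $u_t(y)$ and $o_j(u_t)(y)$. Then

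$$u'_t(y)\,|f_{j,t}(y)|\le(\mu+\ell_j)\ln(1+\ell_j/\mu)\le\ell_j\big(1+\ln(1+\ell_j)\big)\le j\ell_j .$$

The letter $u'_t$ produces $y$ with probability at most $u'_t(y)^2/n$. Therefore

$$\operatorname{Var}_{\mathbf u'}S_j\le aj^64^j.\tag{4}$$

Taking $\mathbf u'=\mathbf u$, Chebyshev's inequality bounds the error of the first kind by $\sum_{j\ge j_0}aj^6(4/9)^j\le\eta$.

Now let $\mathbf u'\ne\mathbf u$ be another codeword, and let $j>j_0$ be the least level at which their label words agree. At level $j-1$ the label words differ and have the same color. So $\|u_t-u_t'\|_2>2^{j-1}$ for more than $n/j^2$ positions $t$. We obtain

$$\begin{aligned}
\mathbb E_{\mathbf u}S_j-\mathbb E_{\mathbf u'}S_j&=\frac1n\sum_{t,y}\big(u_t(y)^2-u_t'(y)^2\big)f_{j,t}(y)\\
&\overset{(a)}=\Phi_j(\mathbf u)-\Phi_j(\mathbf u')+\frac1n\sum_{t,y}u_t'(y)^2\ln\frac{u'_t(y)}{u_t(y)}\\
&\overset{(b)}\ge-1+\frac1n\sum_t\big(\|u_t'\|_2^2-\langle u_t,u_t'\rangle\big)\\
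&\overset{(c)}=-1+\frac1{2n}\sum_t\|u_t-u'_t\|_2^2\\
&\ge\frac{4^{j-1}}{2j^2}-1\ \ge\ 2\cdot3^j .
\end{aligned}$$

Here (a) holds because the level-$j$ labels agree, (b) uses the choice of the class and $\ln z\ge1-1/z$, and (c) holds because all letters have the same norm. By (4), the test for $\mathbf u$ accepts under $\mathbf u'$ with probability at most $aj^6(4/9)^j\le\eta$. ∎

### B. Achievability

Put $r=\sqrt{(k+1)/n}$, and choose $A_n\to\infty$ with $\log A_n=o(\log\Gamma_n)$. Let $F$ attain $\Gamma(r/A_n,A_n/\sqrt n)$. Lemma 8 gives $\log|F|\ge(1-o(1))\log\Gamma_n$.

We apply Proposition 7 with $k'=k$, so that $n'=(1-o(1))n$. Since $A_n\to\infty$, Lemma 9 applies at length $n'$ with $\eta$ tending to zero sufficiently slowly. It gives a DI code in $F^{n'}$ with vanishing errors and

$$\log q\ge(1-o(1))\,n\log\Gamma_n .$$

This is (C1), as $w$ is absent. The set $F$ has $d_E$-diameter at most $r/A_n$, so (R2) gives (C2) with $\beta_n=c_0(k+1)/A_n^2$. This is $o(1)$ for constant $k$ and $o(k)$ for $k\to\infty$. Finally, $\Gamma_n\to\infty$ implies that there are infinitely many distinct $W_x$. Proposition 7 now gives the required codes.

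### C. Converse

**Proposition 10.** *Assume (R1) and let $\eta\in(0,1)$. There is a constant $c_\eta$ with the following property. If an $(n,N,k,\lambda_1,\lambda_2)$ code has leakage $\delta$, and an integer $1\le\tau'\le2^k$ satisfies*

$$\tau'(1-\lambda_1-\delta-2\eta)>\lambda_22^k,\tag{5}$$

*then $\log N\le\tau'\,(n\log\Gamma_n+k+c_\eta n)$.*

*Proof.* *Step 1: secrecy confines the codewords.* Put $R=\sqrt{2\ln(L/\eta)}$. Call a word *near* if it lies within $d_E$-distance $R$ of one of the $L$ words $\mathbf x_1(s')$. For a message $i$, let $\phi$ be the fraction of seeds $s$ for which $\mathbf x_i(s)$ is not near. The minimum of two nonnegative numbers is subadditive in each argument. Hence (2) gives

$$1-\delta\le\sum\min(Q_iV,Q_1V)\le1-\phi+\frac1L\cdot L^2e^{-R^2/2}=1-\phi+\eta .$$

Thus $\phi\le\delta+\eta$.

*Step 2: covering the near words.* Put $r=\sqrt{(k+1)/n}$. Then $R\le c_2r\sqrt n$ for an integer $c_2$ that depends only on $\eta$. Fix a center $\mathbf o=\mathbf x_1(s')$. Give each word with $d_E(\mathbf x,\mathbf o)\le R$ the profile

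$$p_t=1+\lfloor d_E(x_t,o_t)/r\rfloor,\qquad t=1,\dots,n.$$

By the Cauchy–Schwarz inequality, $\sum_tp_t\le(1+c_2)n$. So there are at most $2^{(1+c_2)n}$ profiles, and each satisfies $\prod_tp_t\le(1+c_2)^n$.

In the $d_E$-ball of radius $p_tr$ around $o_t$, take a maximal subset that is $\eta/(2\sqrt n)$-separated in $d_B$. By Lemma 8, its size is at most

$$\Gamma\Big(2p_tr,\frac{\eta}{2\sqrt n}\Big)\le\Big(\frac{2cp_t}{\eta}\Big)^c\,\Gamma_n .$$

The ball is thus covered by this many sets of $d_B$-diameter at most $\eta/\sqrt n$. Take products over $t$, and then the union over all profiles and centers. This covers the near words by $q'$ cells of $d_B$-diameter at most $\eta$, where

$$q'+1\le L\,2^{c_\eta n}\,\Gamma_n^{\,n}.$$

Assign to every near word one cell that contains it. Assign a dummy symbol to all other words.

*Step 3: $\tau'$ cells determine the message.* Put $\alpha_i(s)=W_{\mathbf x_i(s)}(\mathcal D_i)$ if $\mathbf x_i(s)$ is near, and $\alpha_i(s)=0$ otherwise. By Step 1, the average of $\alpha_i$ is at least $1-\lambda_1-\delta-\eta$. Let $s_{i,1},\dots,s_{i,\tau'}$ be distinct seeds with the largest values of $\alpha_i$. The *signature* of $i$ is the list of symbols assigned to the words $\mathbf x_i(s_{i,l})$.

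Suppose that $i\ne j$ have the same signature. By (2), $W_{\mathbf x_j(s_{j,l})}(\mathcal D_i)\ge\alpha_i(s_{i,l})-\eta$ for every $l$. This is trivially true for the dummy symbol. Summing over $l$ gives

$$Q_jW(\mathcal D_i)\ge\frac{\tau'}L(1-\lambda_1-\delta-2\eta)>\lambda_2,$$

a contradiction. Hence $N\le(q'+1)^{\tau'}$. ∎

Now let $\delta\to0$. If $k$ is constant and admissible, then $\tau>\theta2^k$, so (5) holds with $\tau'=\tau$ for small $\eta$ and large $n$. If $k\to\infty$, the same is true with $\tau'=\lceil\theta'2^k\rceil$ for any fixed $\theta'\in(\theta,1)$. In both cases,

$$\log N\le(1+o(1))\,\tau n\log\Gamma_n\qquad\text{whenever }k=O(n)\text{ and }\Gamma_n\to\infty.\tag{6}$$

This completes the proof of Theorem 5. ∎

*Proof of Corollary 6.* For $k=0$ we have $\tau=1$. By Lemma 8, the claimed capacity equals $\liminf\log\Gamma_n/\log n$. Proposition 10 with $\tau'=1$ gives the converse. If the limit is positive, then $\Gamma_n\to\infty$, and Theorem 5 gives achievability for all fixed $\lambda_1,\lambda_2$. A diagonal argument lets the errors vanish. The statement for the DTPWC is the case $k=0$ of Theorem 3. ∎

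## V. Proof of Theorem 3

### A. Sublinear Budgets

Consider inputs in a fixed interval $[0,P]$. For a dark current $\lambda$, the squared Hellinger distance is

$$2-2\exp\Big(-\tfrac12\big(\sqrt{x+\lambda}-\sqrt{x'+\lambda}\big)^2\Big).$$

The distance is therefore of order $|x-x'|$ if $\lambda>0$, and of order $|\sqrt x-\sqrt{x'}|$ if $\lambda=0$.

The quantizer $y\mapsto\min(y,1)$ gives (R1), because the derivative of $z\mapsto\sqrt{1-e^{-z^2}}$ is at least $e^{-z^2}$ for $z>0$. For Poisson distributions with means $\mu'$ and $\mu>0$,

$$D_2\big(\mathrm{Poi}(\mu')\Vert\mathrm{Poi}(\mu)\big)=\frac{(\mu'-\mu)^2}{\mu}\log e.\tag{7}$$

For $\lambda_E>0$, this gives (R2) with $G=V_x$.

To verify (A), put mass $\epsilon$ on $P$ and mass $1-\epsilon$ on $0$. Then $I(X;Z)\le\epsilon D(V_P\Vert V_0)$. Lower semicontinuity of $D$ gives $\liminf_{\epsilon\to0}I(X;Y)/\epsilon\ge D(W_P\Vert W_0)$. In nats, these divergences equal $(P+\lambda)\ln(1+P/\lambda)-P$, which is strictly decreasing in $\lambda$ and infinite at $\lambda=0$. Hence (A) holds if $\lambda_B<\lambda_E$. In case (a), where $V_x$ is constant, (R2) and (A) are immediate.

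In cases (b) and (c), a set of $d_E$-diameter $r$ lies in an interval of length $O(r)$, and an interval of length $r$ has $d_E$-diameter $O(r)$. The square roots of the points of an interval of length $r$ span a length of at most $\sqrt r$, with equality for $[0,r]$. With $r=\sqrt{(k+1)/n}$ and $k=O(n)$, we obtain

$$\Gamma_n\asymp\begin{cases}\sqrt n&\text{in case (a)},\\ \sqrt{rn}=\big(n(k+1)\big)^{1/4}&\text{in case (b)},\\ r\sqrt n=\sqrt{k+1}&\text{in case (c)}.\end{cases}$$

Taking $P=P_{\max}$ in (6) proves the converses in (a)–(c), for every $\kappa$. For $\kappa=0$, achievability follows from Theorem 5 with $P=P_0:=\min(P_{\max},P_{\rm avg})$, since every word in $[0,P_0]^n$ satisfies (1).

*Remark.* In case (b) with $k=0$, one can apply Lemma 9 directly to letters in $[0,1/(\sqrt n\log n)]$ whose square roots are spaced by $(\log n)/\sqrt n$. There are $n^{1/4-o(1)}$ such letters, so the code has rate $1/4$. By (7), Eve cannot distinguish any codeword from her dark current alone. Vanishing amplitudes were proposed as a means of secrecy in [1, Sec. III].

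### B. Linear Budgets

Let $0<\kappa<C$. The expressions in (a)–(c) then all equal $(1+o(1))\frac\tau2n\log n$. The seed can no longer be sent in $o(n)$ slots, so we superimpose the tags on a transmission code for $w$. Put $k'=\lceil n/\log n\rceil$.

The capacity-achieving input distribution under (1) has finite support [18]. Replace each mass point $x$ by $(1-2\epsilon)x+\epsilon P_0$ for a small $\epsilon>0$. This gives a distribution $P^*$ with finite support $\mathcal B\subset(0,P_{\max})$, mean below $P_{\rm avg}$, and mutual information above $\kappa$. The last property survives a sufficiently fine finite quantization of the output.

On a finite channel, constant-composition codes with rate below the mutual information of their limiting type can have exponentially small maximal error [19, Ch. 10]. So there are words $\mathbf b_w\in\mathcal B^{n'}$, one for each $w\in\{0,1\}^{k-k'}$, with a common type tending to $P^*$ and maximal error at most $2^{-\gamma n}$ for some $\gamma>0$.

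For $b\in\mathcal B$, let $F_b$ be a grid of spacing $(\log n)/\sqrt n$ in $[b,\,b+1/\log n]$. It has $n^{1/2-o(1)}$ points. The letter $b$ occurs the same number $n_b\asymp n$ of times in every $\mathbf b_w$. Lemma 9 gives a DI code in $F_b^{n_b}$ with vanishing errors.

Let $\mathcal T_w$ be the product of these codes, with the code for $b$ placed on the positions where $\mathbf b_w$ equals $b$. Its test accepts when all component tests accept. Its errors vanish, and

$$\log q\ge\big(\tfrac12-o(1)\big)\,n\log n .$$

By (7), every $\mathbf x\in\mathcal T_w$ satisfies

$$D_2(W_{\mathbf x}\Vert W_{\mathbf b_w})=O(n/\log^2n),\qquad D_2(V_{\mathbf x}\Vert V_{\mathbf b_w})=O(n/\log^2n).$$

The second bound is (C2) with $\beta_n=o(k')$. For (C1), let $E_w$ be the event that the transmission decoder does not output $w$. By the Cauchy–Schwarz inequality,

$$W_{\mathbf x}(E_w)^2\le W_{\mathbf b_w}(E_w)\,2^{D_2(W_{\mathbf x}\Vert W_{\mathbf b_w})}\le2^{-\gamma n+o(n)}\to0 .$$

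Proposition 7(ii) now gives codes of the required size. Take the prefix letters from $\{0,P_0\}$ and $x_0=P_0$. Then all codewords satisfy (1) for large $n$. This proves (a)–(c).

### C. Impossibility

Any two messages of a code satisfy

$$\mathrm{TV}(Q_1W,Q_2W)\ge1-\lambda_1-\lambda_2>0.\tag{8}$$

If $\lambda_E\le\lambda_B$, Eve can simulate Bob's output by adding independent Poisson noise. Then (8) contradicts $\delta\to0$.

Now let $0<\lambda_B<\lambda_E$ and let $k$ be bounded. Suppose that $\delta\to0$ and that $N\ge2$ for infinitely many $n$. List the words of messages 1 and 2 as $\mathbf x_1,\dots,\mathbf x_{2L}$, with signs $\sigma_l=+1$ for message 1 and $\sigma_l=-1$ for message 2. Pass to a subsequence on which $L$ is constant and all distances $\|\mathbf x_l-\mathbf x_{l'}\|_2$ converge in $[0,\infty]$. Having a finite limiting distance is an equivalence relation on the indices. We call its classes *clusters*.

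For a cluster $\mathcal K$, put $\psi_{\mathcal K}=\sum_{l\in\mathcal K}\sigma_lV_{\mathbf x_l}$. Pointwise,

$$|\psi_{\mathcal K}|\le\Big|\sum_{\mathcal K'}\psi_{\mathcal K'}\Big|+\sum_{\mathcal K'\ne\mathcal K}\min\big(|\psi_{\mathcal K}|,|\psi_{\mathcal K'}|\big).$$

Summed over all outputs, the first term is at most $2L\delta$, and the second tends to zero by (2). Hence $\sum|\psi_{\mathcal K}|\to0$.

Fix one word $\mathbf o$ of the cluster. For $l\in\mathcal K$, put

$$g_l=\frac{V_{\mathbf x_l}}{V_{\mathbf o}},\qquad \xi_l=\Big(\frac{x_{l,t}-o_t}{\sqrt{o_t+\lambda_E}}\Big)_{t\le n}.$$

The norms $\|\xi_l\|_2$ are bounded. With $z_t=(x_{l,t}-o_t)/(o_t+\lambda_E)$, direct computation under $V_{\mathbf o}$ gives

$$\mathbb E[g_lg_{l'}]=e^{\langle\xi_l,\xi_{l'}\rangle},\qquad \ln\mathbb E[g_l^4]=\sum_t(o_t+\lambda_E)\,z_t^2\,(6+4z_t+z_t^2).$$

The last sum is bounded because $|z_t|\le P_{\max}/\lambda_E$. So $g=\sum_{l\in\mathcal K}\sigma_lg_l$ tends to zero in $L^1(V_{\mathbf o})$ and is bounded in $L^4(V_{\mathbf o})$. The inequality $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$ gives $\mathbb E[g^2]\to0$.

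The vectors $\xi_l$ span at most $2L$ dimensions. Map them into $\mathbb R^{2L}$ by a linear isometry, and pass to a subsequence on which they converge to vectors $\zeta_l$. For a standard normal vector $U$,

$$0=\sum_{l,l'\in\mathcal K}\sigma_l\sigma_{l'}e^{\langle\zeta_l,\zeta_{l'}\rangle}=\mathbb E\Big[\Big(\sum_{l\in\mathcal K}\sigma_le^{\langle\zeta_l,U\rangle-\|\zeta_l\|_2^2/2}\Big)^2\Big].$$

Exponentials with distinct exponents are linearly independent. So the signs cancel within each group of equal vectors $\zeta_l$.

Applying this to every cluster in turn, we pair the words of message 1 with those of message 2 so that the Euclidean distance within each pair tends to zero. Since $\lambda_B>0$, the distance $d_B$ within each pair also tends to zero. By (2), $\mathrm{TV}(Q_1W,Q_2W)\to0$, which contradicts (8). This proves (d). ∎

## VI. Conclusions

For admissible budgets of rate below capacity, we determined the first-order message length of identification over the DTPWC as a function of the number of random bits, with and without secrecy. The result connects the $n\log n$ law of DI with the doubly exponential law of RI.

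Against a noisier eavesdropper, the need for randomness depends on the receiver's dark current. Without dark current, a deterministic transmitter can identify $n^{n/4-o(n)}$ messages securely. With dark current, an unbounded number of random bits is necessary and sufficient, and secrecy costs a factor $\log k/\log n$ in message length.

Several cases are not settled here. For the DTPWC, these include budgets with $k/n\to C$ and, in (a) and (b), constant budgets for which $\theta2^k$ is an integer. For general channels, they include linear budgets, bounded $\Gamma_n$ (as for finite input alphabets), and growing budgets when the secrecy capacity is positive but (A) fails. Our codes are not explicit and use input levels that become finer as $n$ grows. Explicit constructions, finite blocklengths and intersymbol interference remain to be studied.
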